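# Stability versus surface-to-volume ratio for partitions of adaptive grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-filling curves (SFCs) are a standard tool to distribute an adaptive grid over compute units. They are *memoryless*, as the partition depends only on the current grid. They are also *stable*, as refining one cell changes each part by a bounded number of cells. Gadouleau and Weinzierl showed that an SFC part can nevertheless have a surface proportional to its volume. We prove that every deterministic method with these two properties has the same defect. Consider 2:1-balanced Cartesian grids in a fixed dimension $d\ge2$, split into two or more equal parts of order $V$ cells. Suppose that one refinement may change each part by at most $L$ cells, where $L$ exceeds a constant. The best worst-case surface-to-volume ratio of a deterministic memoryless partitioner then has order exactly $\min(L,V)^{-1/d}$. The lower bound uses Brouwer's theorem to find a grid that is refined towards its own partition boundary. We also show that memory removes the obstruction. For fixed $\varepsilon$ and large enough $V$, a deterministic online algorithm keeps every part within a factor $1\pm\varepsilon$ of the average size and its surface at $O(V^{1-1/d})$. After a one-off cost proportional to the initial grid, it migrates an amortised constant number of cells per refinement or coarsening, for any number of compute units and any grid depth.

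## 1. Introduction

A parallel simulation on an adaptive grid asks three things of its partitioner. The parts should have equal volume, so that the work is balanced. They should have small surface, so that little data is exchanged. Finally, they should change little when the grid changes little, because cells that change their owner have to be sent over the network.

Cutting a space-filling curve into equal pieces meets the first and third demand [4]. It also needs no record of earlier grids. On regular grids it meets the second demand too: a part with $V$ cells has the *quasi-optimal* surface $O(V^{1-1/d})$ [13, 18].

This fails on adaptive grids. Gadouleau and Weinzierl [12] determined the maximum asymptotic surface-to-volume ratio of SFC partitions. It stays above a positive constant up to volumes of order $k^{M(d-1)}$, where $M$ is the depth and $k$ the subdivision factor. Their worst-case grids refine towards the boundary of a part, which the curve is unable to move out of the way. They also point out that SFC rebalancing involves all compute units, and they leave the study of rebalancing algorithms open.

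The grids themselves are not to blame. If they are 2:1-balanced, geometric separators give quasi-optimal partitions [16, 6]. Those partitions, however, are computed afresh for each grid. Is there a partitioner that is as stable as an SFC and also quasi-optimal?

We answer this question for deterministic partitioners on 2:1-balanced grids of fixed dimension. The answer depends on whether the partitioner has memory.

- **Without memory, there is none** (Theorem 4.1). Suppose that there are at least two parts, each with order $V$ cells, and that one refinement changes a part by at most $L$ cells. Then on some grid of logarithmic depth, a part has ratio $\Omega(L^{-1/d})$. Nothing is assumed about how the partition is computed. For bounded $L$, the constant ratio of SFCs is thus the best possible order. Conversely, a quasi-optimal memoryless partitioner must sometimes answer one refinement by changing $\Omega(V)$ cells of a part.
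- **This trade-off is exact up to constants** (Theorem 6.1). For each $1\le L\le V$ we construct an $O(L)$-stable memoryless partitioner with equal parts, all of ratio $O(L^{-1/d})$.
- **With memory, there is one in the amortised sense** (Theorem 7.1). We allow an imbalance $\varepsilon$ and assume that $V$ is at least a constant times $1/\varepsilon$. All parts then stay quasi-optimal under arbitrary refinement and coarsening. Apart from a start-up cost, the migration summed over *all* units is $O(\varepsilon^{-2})$ cells per step on average.

Repartitioning with a migration penalty is well established as a heuristic [8]. For general graphs there are hardness results [10] and competitive analyses [2]. Armon and Reif [1] maintain geometric separators by a randomised algorithm, with update time as the objective. Our notion of stability is worst-case *sensitivity*, which has been studied for approximation algorithms on general instances [17, 11]. Related notions are the stability of kinetic algorithms [15] and randomised history-independent partitioning of ordered sets [5]. We know of no earlier lower bound for all stable mesh partitioners, and of no earlier algorithm with the guarantees of Theorem 7.1.

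Three known ideas enter our proofs. Refining towards a partition boundary comes from [12]. Rounding a fixed point at random, and controlling the error by a Lipschitz condition, follows the purification of equilibria in large games [14, 3]. Choosing a separating surface by averaging over its radius is standard for geometric separators [16].

Section 2 outlines the arguments and Section 3 fixes the terminology. Section 4 proves the lower bound. Section 5 develops a decomposition of grids, from which Sections 6 and 7 derive the two partitioners. Section 8 discusses consequences and limits.

## 2. Sketch of proof strategy

A general partitioner may move its boundary as soon as we refine towards it. We therefore look for an equilibrium between the grid and the partition.

- We cover the domain with overlapping windows of many sizes. A window asks for about $L$ further cells if a part and its complement both cover a substantial share of it.
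- Fractional requests are rounded at random, and the partitioner is run on the resulting grid. This defines a continuous map from requests to requests, which has a fixed point.
- At the fixed point, a window may be shared for two reasons. Either a boundary runs through it, or the rounding hands it sometimes to one side and sometimes to the other. Stability limits the second effect, so the first one dominates.

Both upper bounds group the cells into chunks of size $O(L)$. The chunks are separated by cubical walls of adjustable radius. Without memory, each wall takes its best radius and may jump after any refinement. With memory, a wall moves only outwards during each of a few long periods. It never passes a radius that stays good for the whole period, so it sweeps over each cell only a bounded number of times.

## 3. Grids, partitions and partitioners

### 3.1. Grids

We use the box language of [12]. Fix $d\ge2$ and $k\ge2$. The positive constants $C,c$, and those hidden in $O(\cdot)$, depend only on $d$ and $k$. Distances are taken in the maximum norm.

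A *box* of depth $l$ is a closed cube in $[0,1]^d$ with side $k^{-l}$ and vertices in $k^{-l}\mathbb Z^d$. We write $s(B)$ for its side, $\mathrm{ctr}(B)$ for its centre and $\breve B$ for its parent. A *grid* is obtained from $\{[0,1]^d\}$ by finitely many subdivisions of a box into its $k^d$ children. Its members are *cells*, and the boxes that were subdivided are its *inner nodes*.

Two cells are *adjacent* if their intersection has dimension $d-1$. A grid is *balanced* (2:1-balanced) if the depths of adjacent cells differ by at most one. Every cell then has $O(1)$ neighbours.

**Lemma 3.1.**

(a) Let $\mathcal D$ be a finite set of boxes. Suppose that $\breve b'\in\mathcal D$ whenever a box $b'$ intersects a box $b\in\mathcal D$ of the same positive depth. Then $\mathcal D$ is the set of inner nodes of a balanced grid.

(b) The common refinement of finitely many balanced grids is balanced.

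*Proof.* Call adjacent cells $g,g'$ a violation if $\mathrm{depth}(g')\ge\mathrm{depth}(g)+2$.

(a) The set $\mathcal D$ is closed under parents, so it defines a grid. Given a violation, $b=\breve g'$ intersects a box $b'\subsetneq g$ of the same depth. Then $\breve b'\subseteq g$ is an inner node, which is impossible.

(b) Given a violation, $g'$ is a cell of one of the grids. It forms a violation there with the cell that contains $g$. ∎

### 3.2. Surface and stability

For a set $X$ of cells of a balanced grid, the *discrete surface* $\mathrm{ds}(X)$ is the number of adjacent pairs with exactly one member in $X$. The *surface-to-volume ratio* is $\mathrm{ds}(X)/|X|$. Unlike [12], we do not count faces on the boundary of the domain, as they cause no communication.

We shall use the relative isoperimetric inequality. If a finite union of boxes $E$ covers a fraction $\phi$ of a cube $Q$ of side $s$, then
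$$\min(\phi,1-\phi)^{1-1/d}\le C s^{1-d}\,\mathrm{area}(\partial E\cap\operatorname{int}Q). \tag{3.1}$$

Two balanced grids differ by a *step* if one is obtained from the other by subdividing a single cell. A *memoryless partitioner* is a map that assigns to each grid $G$ in its domain a partition $P_1(G),\dots,P_p(G)$ of its cells. It is *$L$-stable* if
$$|P_i(G)\,\triangle\,P_i(G')|\le L$$
for all $i$ whenever $G$ and $G'$ differ by a step. The parts are *equal* if their sizes differ by at most one.

*Application digression.* Cutting an SFC at the positions $\lfloor i|G|/p\rfloor$ is memoryless and $O(1)$-stable. Any deterministic method that partitions from scratch is memoryless. So is a randomised one once its seed is fixed.

## 4. The surface of stable partitioners

The lower bound needs only one part to be stable.

**Theorem 4.1.** There are constants $C,c>0$ with the following property. Let $N=k^{dm}$, $1\le V\le N/2$ and $L\ge1$. Let $\mathcal G$ be the set of balanced grids that refine the regular grid of depth $m$, have at most $2N$ cells, and have depth at most $Cm$. Suppose that sets $P(G)\subseteq G$ are given for all $G\in\mathcal G$ such that

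1. both $P(G)$ and $G\setminus P(G)$ have at least $V$ cells;
2. $|P(G)\triangle P(G')|\le L$ whenever $G,G'\in\mathcal G$ differ by a step.

Then some $G\in\mathcal G$ satisfies
$$\mathrm{ds}(P(G))\ge c\,V\min(L,V)^{-1/d}.$$

The proof takes four steps. It uses a constant $K=k^a$, which is fixed in Step 1, and a large constant $C_0\ge K^d$, which is fixed last. Let $q$ be the least power of $k$ with $q^d\ge C_0L$.

By (3.1), the regular grid has $\mathrm{ds}(P(G))\ge cV^{1-1/d}$. This suffices if $q\ge k^m$, because then $L\ge cV$. We thus assume $q\le k^{m-1}$ and look for a grid with $\mathrm{ds}(P(G))\ge cV/q$.

#### Step 1: Shared windows multiply

A *block* of generation $j\ge0$ is a box of side $\sigma_j=qk^{-m}K^{-j}$. A *window* of generation $j$ is a cube of side $2\sigma_j$ made of such blocks. Its *children* are the $(2K-1)^d$ windows of generation $j+1$ that it contains. A block lies in at most $2^d$ windows of its own generation, and a window has at most $2^d$ parents.

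For a measurable $u:[0,1]^d\to[0,1]$, let $u(W)$ be its mean over a window $W$, and let
$$h(W)=\min\{u(W),1-u(W)\}.$$
Two windows are *consecutive* if they differ by a shift of one block along an axis. They then share half of their volume, so their means differ by at most $1/2$.

**Lemma 4.2.** There is $c_1>0$, depending only on $d$, such that for all windows $W$ and all $0\le\tau\le1/8$,
$$\sum_{W'\text{ child of }W}(h(W')-\tau)_+\ \ge\ c_1K^{d-1}(h(W)-\tau)_+ .$$

*Proof.* Denote the left side by $\Sigma$. By symmetry, assume $u(W)\le1/2$. Call a child *high* if its mean exceeds $3/4$, and *middle* if its mean lies in $[1/4,3/4]$. Let $n_{\rm hi}$ and $n_{\rm mid}$ be their numbers. Note that $n_{\rm mid}\le8\Sigma$.

There are $K^d$ children that tile $W$, and at least a third of them are not high. A child that is not high satisfies $(u(W')-\tau)_+\le5(h(W')-\tau)_+$. Summing over the tiling gives
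$$K^d(h(W)-\tau)_+\le5\Sigma+n_{\rm hi}.$$

Join each high child to each other child that is not high by the path of consecutive children that corrects the coordinates in order. The first child on this path that is not high is a middle child. Each child lies on at most $d(2K)^{d+1}$ paths. Hence $n_{\rm hi}K^d/3\le d(2K)^{d+1}n_{\rm mid}$. So $n_{\rm hi}$ is at most $K\Sigma$ times a constant depending on $d$, and the lemma follows. ∎

We fix $K$ so that $c_1K^{d-1}>16\cdot4^d$.

#### Step 2: A random grid that refines towards its own partition

Let $J=\lceil\log_2(8N)\rceil$ and $\lambda=c_2V/q^d$, where $c_2\le1$ is a small constant. Let $\mathcal W$ be the set of windows of generations $0,\dots,J$, totally ordered so that earlier generations come first. For $\eta\in[0,1/2]^{\mathcal W}$, define recursively
$$z_W=\min\Big\{16(J+1)\big(\eta_W-\tfrac1{16}\big),\ \max_{W^*\text{ parent of }W}z_{W^*}-1\Big\},$$
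where the second term is omitted in generation $0$. Then put
$$y_W=\min\{1,(z_W)_+\},\qquad x_W=\min\Big\{y_W,\Big(\lambda-\sum_{W'<W}y_{W'}\Big)_+\Big\}.$$
We call $W$ *active* if $x_W>0$ and *full* if $x_W=1$. Let $A$ be the number of active windows. The numbers $x_W$ depend continuously on $\eta$, and the definitions give the following.

- **(W1)** An active window has $\eta_W>1/16$. Unless it has generation $0$, it has a full parent.
- **(W2)** $\sum_Wx_W=\min\{\lambda,\sum_Wy_W\}$.
- **(W3)** If $\eta\ge1/8$ along a chain of children leading from generation $0$ to $W$, then $y_W=1$.

For $W$ of generation $j$, let $\Lambda(W)$ be the list of boxes that intersect $W$ and have depth $l$ with $m+aj\le l<m+a(j+1)$, sorted by depth. It has $O(q^d)$ entries. Independently for each $W$, round $x_W|\Lambda(W)|$ up or down at random, preserving its mean, and select that many initial entries. Let $\mathcal D$ consist of all selected boxes and all boxes of depth less than $m$.

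**Lemma 4.3.** For every $\eta$ and every outcome, $\mathcal D$ is the set of inner nodes of a grid $G\in\mathcal G$.

*Proof.* We apply Lemma 3.1(a). Let $b$ be a selected entry of $\Lambda(W)$ of depth $l$, and let $b'$ be a box of depth $l$ that intersects $b$. Since $q\ge k$, the window $W$ is a union of boxes of depth $l-1$. Its distance from $b'$ is less than their side, so $\breve b'$ intersects $W$. Hence $\breve b'$ comes earlier in $\Lambda(W)$, or lies in the list of a full parent of $W$, or has depth less than $m$. In each case $\breve b'\in\mathcal D$.

The depth of $G$ is at most $m+a(J+1)\le Cm$. By (W1) and (W2), $A\le N/q^d+(2K)^d\lambda$. The selected boxes add at most $Cq^d\lambda+k^dA$ cells. This is at most $N$ if $c_2$ is small and $C_0$ is large. ∎

Let $u(\xi)$ be the probability that the point $\xi$ lies in a cell of $P(G)$. The law of $G$ depends continuously on $\eta$. Hence $\eta\mapsto(h(W))_{W\in\mathcal W}$ is a continuous map of $[0,1/2]^{\mathcal W}$ to itself. By Brouwer's theorem, we may fix $\eta$ with
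$$\eta_W=h(W)\qquad\text{for all }W\in\mathcal W.$$
Put $S=\mathbb E\,\mathrm{ds}(P(G))$. It remains to prove that $S\ge cV/q$.

#### Step 3: Active windows produce surface

Let $G^-$ and $G^+$ be the outcomes in which everything is rounded down and up, respectively. Rounding up for just one window also gives a grid. Therefore every further box subdivided in $G^+$ is a cell of $G^-$. It follows that a cell of any outcome contains at most $k^d$ cells of $G^+$.

For $g\in G^+$, let $\chi_g$ be the indicator that $g$ lies in a cell of $P(G)$. Changing one rounding changes $G$ by at most a step. By stability, it changes at most $k^dL$ of the $\chi_g$. At most $A$ roundings are random.

The Efron–Stein inequality [9] states that a function $f$ of independent variables has $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ has its $i$-th variable resampled. It yields
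$$\sum_{g\in G^+}\operatorname{Var}\chi_g\le k^dLA .$$

We define a measure $\mu$ as a sum of two terms. The first puts mass $\operatorname{Var}\chi_g$ at $\mathrm{ctr}(g)$ for each $g\in G^+$. The second is the expectation of the measure that puts mass $q$ at $\mathrm{ctr}(g)$ for each adjacent pair $g\in P(G)$, $g'\notin P(G)$. The total mass is
$$\|\mu\|\le qS+k^dLA. \tag{4.1}$$

**Lemma 4.4.** If $W$ has generation $0$ or is a child of an active window, then $h(W)\le Cq^{-d}\mu(\operatorname{int}W)$.

*Proof.* Let $W$ have side $2\sigma$. By (W1) and $q\ge K$, in every outcome $W$ is a union of cells of side at most $K\sigma/q$. Let $\phi$ be the fraction of $W$ covered by $P(G)$. Then
$$\tfrac12h(W)\le u(W)(1-u(W))=\mathbb E[\phi(1-\phi)]+\operatorname{Var}\phi .$$
By (3.1), $\phi(1-\phi)$ is at most $Cq^{1-d}$ times the number of adjacent pairs in $W$ that $P(G)$ separates. Moreover, $\phi$ is a convex combination of the $\chi_g$ with $g\subseteq W$, with coefficients at most $(K/q)^d$. By convexity, $\operatorname{Var}\phi\le Cq^{-d}\sum_{g\subseteq W}\operatorname{Var}\chi_g$. ∎

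**Lemma 4.5.** $Aq^d\le CqS$ and $\|\mu\|\le CqS$.

*Proof.* Let $W$ be active, so that $h(W)>1/16$. By Lemma 4.2 with $\tau=1/32$, at least $c_1K^{d-1}/16>4^d$ of its children have $h>1/32$.

Regard blocks as half-open, and call a block *massive* if its $\mu$-mass is at least $c_3q^d$. By Lemma 4.4, for a suitable constant $c_3$, each of these children contains a massive block of its own generation. So $W$ contains more than $2^d$ massive blocks of the next generation. One of the $2^d$ blocks of $W$ therefore contains two of them.

The massive blocks of generations $0,\dots,J+1$ form a forest under inclusion. Its leaves are disjoint, so it has at most $\|\mu\|/(c_3q^d)$ branching nodes. Every active window has a branching node among its blocks, and each node serves at most $2^d$ windows. With (4.1), we obtain
$$Aq^d\le C\|\mu\|\le C(qS+k^dLA).$$
This constant $C$ does not depend on $C_0$. For large $C_0$, the last term is at most $Aq^d/2$. The first claim follows, and (4.1) then gives the second. ∎

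#### Step 4: Conclusion of the proof

*Proof of Theorem 4.1.* We distinguish two cases.

**Case 1: some window of generation $0$ has $h\ge1/4$.** Let $\mathcal A_j$ be the set of windows of generation $j$ that are reached from generation $0$ by a chain with $h\ge1/8$ throughout. Put $\Phi_j=\sum_{W\in\mathcal A_j}(h(W)-1/8)$. Then $\Phi_0\ge1/8$. A window has at most $2^d$ parents, so Lemma 4.2 with $\tau=1/8$ gives $\Phi_{j+1}\ge2\Phi_j$. Hence $|\mathcal A_J|\ge2^J/8\ge\lambda$. By (W3) and (W2), $A\ge\sum_Wx_W=\lambda$. Lemma 4.5 now gives $qS\ge cq^d\lambda\ge cV$.

**Case 2: all windows of generation $0$ have $h<1/4$.** The means of consecutive windows differ by at most $1/2$. So either all means are below $1/4$, or all are above $3/4$. Assume the former; the latter is the same with the complement of $P(G)$. These windows cover the domain, so Lemmas 4.4 and 4.5 give
$$N\int u\le(2q)^d\sum_{W\text{ of generation }0}h(W)\le C\|\mu\|\le CqS.$$
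In every outcome, all but $CAq^d$ cells have volume $1/N$. Hence $N\int u\ge V-CAq^d\ge V-CqS$.

In both cases $S\ge cV/q$, and some outcome has surface at least $S$. ∎

## 5. Atoms, tubes and chunks

*Rationale.* We want to group the cells into chunks of size $O(L)$ in such a way that a step has only a local effect. Where the grid is spread out, one chunk for each box with about $L$ cells will do. Near a point singularity, however, there are long chains of nested boxes with few cells between them. These chains have to be recognised and merged.

### 5.1. Atoms

Fix $L\ge1$ and a balanced grid $G$ with more than $L$ cells. A box is *heavy* if it contains more than $L$ cells. The heavy boxes are inner nodes, and they form a tree with at most $|G|/L$ leaves.

For a box $B$, let $B[\rho]$ be the set of points at distance at most $\rho\,s(B)$ from $B$. We have
$$B[2]\subseteq\breve B[1].\tag{5.1}$$
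If $B$ is an inner node, a cell $g$ larger than $B$ has its centre at distance at least $s(g)/2$ from $B$. So the cells with centre in $B[2]$ have side at most $4s(B)$, and only $O(1)$ of them have side at least $s(B)$.

We say that $(B,\rho)$ *grazes* a box $g$ if
$$|\mathrm{dist}(\mathrm{ctr}(g),B)-\rho\,s(B)|<k\,s(g).$$
This holds whenever $g$ is a cell with centre in $B[\rho]$ that has a neighbour with centre outside $B[\rho]$.

**Lemma 5.1.** Let $Y$ be a set of $n$ boxes with centres in $B[2]$ and sides at most $4s(B)$. For some $\rho\in[1,2]$, the pair $(B,\rho)$ grazes at most $Cn^{1-1/d}$ of them.

*Proof.* A uniformly random $\rho$ grazes a box of side $k^{-i}s(B)$ with probability $O(k^{-i})$. The set $Y$ has $O(k^{di})$ such boxes, and $i\ge-2$. The levels with $k^{di}\le n$ contribute $O(n^{1-1/d})$ to the expected count. Every other box contributes $O(n^{-1/d})$. ∎

Note that the boxes in $Y$ may be nested. Section 7 relies on this.

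The *zone* $Z(B)$ of a heavy box of depth $j$ is the set of cells whose centre lies in $B[2]$, but in no $D[1]$ with $D$ heavy of depth $j+1$.

**Lemma 5.2.** Each zone has $O(L)$ cells, and each cell lies in $O(1)$ zones.

*Proof.* The cells of $Z(B)$ that are smaller than $B$ lie in $O(1)$ boxes of depth $j+1$, none of them heavy. For the second claim, let $\ell$ be the largest depth of a heavy box $D$ with $\mathrm{ctr}(g)\in D[1]$. By (5.1), $g\in Z(B)$ forces $j\in\{\ell,\ell+1\}$. ∎

Now let each heavy box have a *radius* $\rho(B)\in[1,2]$. Rank the boxes by decreasing depth, with a fixed rule for ties. Assign each cell to the first heavy box $B$ for which $B[\rho(B)]$ contains its centre. The cells assigned to $B$ form its *atom* $\alpha(B)$. The atoms partition $G$, and $\alpha(B)\subseteq Z(B)$. Let $\kappa(B)$ be the number of cells of $Z(B)$ grazed by $(B,\rho(B))$.

Put $R=2k+6$. Two boxes are *near* if their depths differ by at most $3$ and their distance is at most $R$ times the larger side. A box is near $O(1)$ others.

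**Lemma 5.3.** If the atoms of $B\ne B'$ contain adjacent cells, then $B$ and $B'$ are near. There are at most $C(\kappa(B)+\kappa(B'))$ such pairs of cells.

*Proof.* Let $g\in\alpha(B)$ and $g'\in\alpha(B')$ be adjacent. Their centres are at distance at most $(k+1)s(g)/2\le(2k+2)s(B)$. Hence $\mathrm{ctr}(g')\in B[2k+4]$. Since $2k+4\le k^3$, this centre lies in $D[1]$ for the ancestor $D$ three levels above $B$, if there is one. So $\mathrm{depth}(B')\ge\mathrm{depth}(B)-3$. The reverse inequality holds by symmetry, and the bound on the distance follows.

If $B$ is ranked before $B'$, then $\mathrm{ctr}(g')\notin B[\rho(B)]$. So $g$ is counted in $\kappa(B)$. ∎

### 5.2. Tubes and chunks

Join two heavy boxes of the same depth if their distance is at most $R$ times their side. The connected components are *clumps*. A clump is *tight* if its boxes pairwise intersect, and it then has at most $2^d$ boxes. The boxes of the other clumps are *crowded*.

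The parents of the boxes of a clump lie in one clump, so the clumps form a tree. The heavy children of the boxes of a tight clump also lie in one clump. The tight clumps thus form maximal paths in this tree, which we call *tubes*.

The next count is of the kind used for well-separated pair decompositions [7].

**Lemma 5.4.** There are $O(|G|/L)$ crowded boxes and $O(|G|/L)$ tubes.

*Proof.* Let $X$ be the set of centres of the leaves of the heavy tree. Choose $X_0\subseteq X_1\subseteq\cdots$ such that $X_i$ is a maximal subset of $X$ with pairwise distances greater than $k^{-i}$. Put $X_i=\emptyset$ for $i<0$. A point is *born* at the first $i$ for which it lies in $X_i$.

Let $B$ be crowded of depth $j$. Among the heavy boxes of depth $j$ within distance $(R+1)k^{-j}$ of $B$, two are disjoint. Otherwise they would all intersect $B$ and would make up its whole clump, which would be tight.

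These two boxes contain points of $X$ at distance at least $k^{-j}$. The points of $X_{j+2}$ nearest to them are distinct and lie within $O(k^{-j})$ of $B$. They cannot both lie in $X_{j-C}$. So a point within $O(k^{-j})$ of $B$ is born between $j-C$ and $j+2$. Each point serves $O(1)$ boxes in this way, and $|X|\le|G|/L$.

Finally, every tube starts at the root or contains a child of a crowded box. ∎

We may *cut* tubes between consecutive depths. The resulting sections are *pieces*, and each crowded box is a piece on its own. The union of the atoms of a piece is its *chunk*. A heavy box is *exposed* if it is near a heavy box of another piece.

**Lemma 5.5.**

(a) An exposed box in a tube is within three levels of the top or bottom of its piece.

(b) Every exposed box is within $O(1)$ levels and $O(1)$ side lengths of a crowded box or of a box at a cut.

(c) If $\kappa(B)=O(L^{1-1/d})$ for all $B$, then every chunk has surface $O(L^{1-1/d})$.

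*Proof.* Let $B,B'$ be near, with $\mathrm{depth}(B)\le\mathrm{depth}(B')$. The ancestor of $B'$ at the depth of $B$ lies in the clump of $B$. So the clumps of $B$ and $B'$ are joined by a descending path of at most three edges, through the clumps of the ancestors of $B'$. If $B$ and $B'$ are distinct and lie in different pieces, this path contains a cut or a clump that is not tight. This proves (a) and (b). By (a), a piece has $O(1)$ exposed boxes, and Lemma 5.3 gives (c). ∎

**Lemma 5.6.** Suppose that one cell is subdivided, the grid stays balanced, and the radii are changed arbitrarily.

(a) At most one box becomes heavy, and its parent was already heavy.

(b) Only $O(1)$ zones change, and only $O(1)$ boxes become crowded. Crowded boxes stay crowded.

(c) If a cell of both grids passes from one atom to another, the two boxes are near. The one ranked first is newly heavy or has changed its radius.

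*Proof.* (a) The cell counts of the boxes that contain the subdivided cell differ pairwise by at least $k^d-1$. Each count grows by exactly $k^d-1$.

(b) The subdivided cell and its children lie in $O(1)$ zones. A new heavy box $D$ affects only its own zone and $O(1)$ zones one level up. It is joined to $O(1)$ clumps, and tight clumps have bounded size. Clumps only grow.

(c) Let $B$ be the box ranked first. In one grid it captures the cell and in the other it does not, which proves the second statement. By (5.1), the centre of the cell lies in $\breve B[1]$, and $\breve B$ is heavy in both grids. So the other box is at most one level above $B$. Their distance is at most four times the larger side. ∎

## 6. The optimal memoryless partitioner

**Theorem 6.1.** For all $p\ge1$ and $L\ge1$, there is an $O(L)$-stable memoryless partitioner with $p$ equal parts, defined on all balanced grids with at least $p$ cells, such that
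$$\mathrm{ds}(P_i(G))\le C\,(|G|/p+L)\,L^{-1/d}\qquad\text{for all }i\text{ and }G.$$

**Corollary 6.2.** Let $2\le p\le N=k^{dm}$, and let $L$ exceed a constant depending on $d$ and $k$. Among all $L$-stable memoryless partitioners with $p$ equal parts, on the balanced grids with between $N$ and $2N$ cells, the least possible maximum surface-to-volume ratio is
$$\Theta\big(\min(L,N/p)^{-1/d}\big).$$

*Proof.* Apply Theorem 4.1 to $P_1$ with $V=\lfloor N/p\rfloor$, and apply Theorem 6.1 with parameter $\min(L/C,N/p)$. ∎

We prove Theorem 6.1 in three steps.

#### Step 1: Canonical chunks

**Lemma 6.3.** Every balanced grid $G$ can be assigned a partition into chunks with the following properties.

(a) Each chunk has $O(L)$ cells and surface $O(L^{1-1/d})$.

(b) The sum of the surfaces is at most $C_2|G|L^{-1/d}$, for a constant $C_2$.

(c) Let $G$ and $G'$ differ by a step. Call a chunk of either grid *affected* unless it is a chunk of the other grid with the same surface. The affected chunks have total size $O(L)$ and total surface $O(L^{1-1/d})$.

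*Proof.* If $|G|\le L$, we take a single chunk. Otherwise we choose $\rho(B)$ to minimise $\kappa(B)$, by a rule that depends only on $B$ and $Z(B)$. Lemma 5.1 gives $\kappa(B)\le C|Z(B)|^{1-1/d}$.

Consider a tube. For each of its depths $j$, let the *weight* $\omega_j$ be the sum of $|Z(B)|$ over its boxes at depths $j-3,\dots,j+3$. Put $\omega_j=0$ at all other depths. By Lemma 5.2, $\omega_j\le C_1L$ for a constant $C_1$, and all tubes together have weight $O(|G|)$.

Call a dyadic interval of non-negative integers *light* if its weight is at most $C_1L$. For each maximal light interval $I$ that lies within the depths of the tube, cut the tube below the first $j\in I$ that minimises $\omega_j$. Let the *price* of this cut be $(C_1L/|I|)^{1-1/d}$. By Lemma 5.3, the number of adjacent pairs of cells of the tube that this cut separates is at most $C\omega_j^{1-1/d}$, hence at most $C$ times its price.

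A *stretch* is an interval of depths of a tube. We record three facts.

- **(T1)** *A stretch of weight greater than $2C_1L$ contains a cut.* At most two maximal light intervals meet the stretch without lying in it, so at least one lies in it.
- **(T2)** *The cuts in a stretch of weight $\omega$ have total price $O((\omega/L+1)L^{1-1/d})$.* Fix a length $2^i$. The distinct parents of the maximal light intervals of this length are disjoint and not light. So $O(\omega/L+1)$ of them meet the stretch. The prices decay geometrically in $i$.
- **(T3)** *Whether there is a cut below $j$ is determined by a stretch around $j$ of weight $O(L)$.* Extend a stretch from $j$ in each direction until its weight on that side exceeds $C_1L$ or the tube ends. This determines which dyadic intervals containing $j$ are light, and which of the light ones lie in the tube.

Part (a) follows from (T1) and Lemma 5.5(c).

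For (b), consider two near boxes in different pieces. Either they are separated by a cut of a common tube, or each is crowded or within three levels of an end of its tube. Pairs of the first kind contribute $O(|G|L^{-1/d})$ by (T2) and Lemma 5.4. There are $O(|G|/L)$ pairs of the second kind, and each contributes $O(L^{1-1/d})$.

For (c), we may assume that both grids have more than $L$ cells, as otherwise (b) suffices. By Lemma 5.6, a step changes only $O(1)$ zones, radii, atoms and tight clumps. Hence it also changes only $O(1)$ weights and ends of tubes. Mark the boxes involved, together with those whose atoms contain a neighbour of the subdivided cell.

By (T1) and (T3), a piece of a tube is unaffected unless it lies within weight $O(L)$ of a marked box. So, in either grid, the affected chunks come from $O(1)$ crowded boxes and $O(1)$ stretches of weight $O(L)$. They have $O(L)$ cells. By (T2) and the argument for (b), their total surface is $O(L^{1-1/d})$. ∎

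#### Step 2: Ordering the cells of a chunk

The following fact is a standard consequence of geometric separators [16]. We include the short proof.

**Lemma 6.4.** Any set $X$ of $n$ cells of a balanced grid can be ordered so that $O(n^{1-1/d})$ adjacent pairs join each initial segment to the rest of $X$.

*Proof.* Let $\gamma$ be a small constant, and assume that $n$ is large. Take a deepest box $B$ that contains at least $\gamma n$ cells of $X$. At most $C\gamma n+C\le n/2$ cells of $X$ have their centre in $B[2]$. Choose $\rho$ for these cells by Lemma 5.1. Between $\gamma n$ and $n/2$ cells of $X$ have their centre in $B[\rho]$, and $O(n^{1-1/d})$ pairs join them to the others. List these cells first, and order both groups recursively. The bounds add up to a geometric series. ∎

For each set $X$ we fix one such order, depending only on $X$.

#### Step 3: Assembling the parts

*Proof of Theorem 6.1.* Let $V=|G|/p$ and $\theta=2C_2L^{-1/d}$. Give each cell of a chunk $X$ the *cost* $\mathrm{ds}(X)/|X|=O(1)$. Call the chunk *rough* if this cost exceeds $\theta$, and *smooth* otherwise.

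We list the rough chunks and the smooth chunks separately. In each list, the chunks are sorted by their first cell in a fixed enumeration of all boxes. The cells within a chunk are ordered by Lemma 6.4.

Let $\Gamma\le\theta|G|/2$ be the total cost of the rough list. A rough cell goes to part $i$ if the cells before it have total cost in $[(i-1)\Gamma/p,\ i\Gamma/p)$. Part $i$ receives at most $\lceil V/2\rceil\le\lfloor V\rfloor$ cells in this way. We then fill up the parts, in order, with consecutive segments of the smooth list, until part $i$ has $\lfloor iV\rfloor-\lfloor(i-1)V\rfloor$ cells.

*Surface.* The complete rough chunks of a part have total surface at most $\Gamma/p+O(1)$. Its complete smooth chunks have total surface at most $\theta\lceil V\rceil$. There are at most four partial chunks, each of surface $O(L^{1-1/d})$. This proves the stated bound.

*Stability.* Under a step, the cells of unaffected chunks keep their list, their relative order and their cost. By Lemma 6.3(c), both $\Gamma$ and the cost preceding any such rough cell change by $O(L^{1-1/d})$. Every rough cell costs more than $\theta$. So only $O(L)$ cells cross any given dividing point of the rough list.

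Consequently, each dividing point of the smooth list moves by $O(L)$ positions. Each unaffected cell of that list also moves by $O(L)$ positions. Every part thus changes by $O(L)$ cells. ∎

## 7. Partitioning with memory

An *online partitioner* receives balanced grids $G_0,G_1,\dots$, where consecutive grids differ by a step. It partitions each grid before it sees the next. A cell *migrates* if it belongs to two consecutive grids and changes its part.

**Theorem 7.1.** For all $p\ge1$ and $0<\varepsilon<1$ there is a deterministic online partitioner with the following guarantees, provided that $V_t=|G_t|/p\ge C/\varepsilon$ for all $t$.

1. At every time $t$, every part has between $(1-\varepsilon)V_t$ and $(1+\varepsilon)V_t$ cells.
2. At every time $t$, every part has surface at most $C\varepsilon^{-1/d}V_t^{1-1/d}$.
3. In the first $T$ steps there are at most $C\varepsilon^{-2}(T+|G_0|)$ migrations in total.

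Compare this with a memoryless partitioner that satisfies 1 and 2, for $p\ge2$ and fixed $\varepsilon$. By Theorem 4.1, some step makes it migrate $\Omega(V)$ cells when $V$ is large. Performing and undoing this step forces $\Omega(TV)$ migrations.

We divide time into *epochs*. An epoch that starts with $N$ cells lasts $\lfloor N/(2k^d)\rfloor$ steps, so its grids have between $N/2$ and $3N/2$ cells. At the start of an epoch we rebuild everything. Let $L=\delta N/p$, where $\delta$ is a small constant multiple of $\varepsilon$, fixed in Step 3. The hypothesis ensures that $L\ge1$.

Let $\hat G_t$ be the common refinement of the grids seen so far in the epoch. It is balanced by Lemma 3.1(b), and it has at most $3N/2$ cells. A step changes it by at most one subdivision. We apply Section 5 to $\hat G_t$.

#### Step 1: Walls that move outwards

A *period* of a heavy box $B$ of depth $j$ is a maximal time interval in which no box $D$ of depth $j+1$ with $D[1]\cap B[2]\ne\emptyset$ becomes heavy. Each box has $O(1)$ periods in an epoch.

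Let $Y$ be the set of all boxes that belong to $Z(B)$ at some time in a given period. Apart from $O(1)$ large ones, they are cells or inner nodes within $O(1)$ boxes that are still not heavy at the end of the period. Hence $|Y|=O(L)$. By Lemma 5.1, there is a constant $C_3$ and a radius $\rho^*\in[1,2]$ that grazes at most $C_3L^{1-1/d}$ members of $Y$.

The algorithm does not know $\rho^*$. It resets $\rho(B)$ to $1$ at the start of each period. Whenever $\kappa(B)>C_3L^{1-1/d}$, it increases $\rho(B)$ to the least value that restores $\kappa(B)\le C_3L^{1-1/d}$. The admissible values form a closed set that always contains $\rho^*$. So the rule is well defined, and $\rho(B)$ never passes $\rho^*$.

**Lemma 7.2.** For each $B$, cells enter or leave $\alpha(B)$ only $O(L)$ times in an epoch.

*Proof.* Only $O(L)$ boxes $g$ ever belong to $Z(B)$. While $g$ is a cell, its membership of $\alpha(B)$ is determined by conditions of two kinds. The first is whether $g\in Z(B)$, which changes $O(1)$ times. The second is whether $D$ is heavy with $\mathrm{ctr}(g)\in D[\rho(D)]$, for $O(1)$ boxes $D$ of depth $j$ or $j+1$. Deeper boxes are irrelevant by (5.1). Each such $D$ has $O(1)$ periods, in each of which its radius is monotone. So each condition changes $O(1)$ times. ∎

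#### Step 2: Maintaining the chunks

An epoch starts with uncut tubes. Whenever a chunk has more than $C_4L$ cells, for a large constant $C_4$, we cut its piece so that each side has at least a third of the cells. This is possible because the atoms of a tight clump hold $O(L)$ cells.

When a box $D$ becomes heavy, we update the pieces before we update the atoms.

- If its clump is tight, $D$ joins the piece of the other boxes in that clump. If there are none, it joins the piece of its parent, provided that the parent is not crowded. Otherwise it starts a new piece.
- If its clump is not tight, each newly crowded box becomes a piece. A piece that loses a clump in this way falls into at most two pieces.

When a piece is cut or falls apart, we regard the fragments as new chunks and all their cells as having changed chunk.

**Lemma 7.3.** All chunks have $O(L)$ cells and surface $O(L^{1-1/d})$. In an epoch, $O(N/L)$ chunks are created and cells change chunk $O(N)$ times.

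*Proof.* The surface bound is Lemma 5.5(c). A step changes $O(1)$ radii and hence $O(1)$ atoms. So, after the initial cuts, chunks have $O(L)$ cells even just before they are cut.

Let $F$ be the number of cuts made in the epoch. Crowded boxes stay crowded. By Lemmas 5.4 and 5.5(b), only $O(N/L+F)$ boxes are ever exposed. By Lemma 5.6(c), a cell that passes between two existing chunks passes between the atoms of two exposed boxes. Lemma 7.2 thus bounds the number of such moves by $C(N+LF)$, where $C$ does not depend on $C_4$. Newly created cells add $O(N)$.

Consider the potential
$$\Psi=\sum_{\text{chunks }X}\big(|X|-\tfrac23C_4L\big)_+ .$$
It is at most $N$ initially, and it does not grow when a piece falls apart. Moves and new cells raise it by at most $C(N+LF)$ in total. Each cut lowers it by at least $C_4L/3$. For large $C_4$, this gives $F=O(N/L)$.

Each crowded box accounts for $O(1)$ further chunks. Hence $O(N/L)$ chunks are created, and each creation moves $O(L)$ cells. ∎

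We now pass from $\hat G_t$ to $G_t$. A cell $g\in G_t$ takes the chunk of the cell of $\hat G_t$ in its lowest corner. Chunk sizes do not grow, and each step adds $O(1)$ changes of chunk.

Suppose that exactly one of two adjacent cells $g,g'\in G_t$ lies in a chunk $X$. The cells of $\hat G_t$ in $g\cup g'$ form a connected set, so they include an adjacent pair that $X$ separates. Each such pair is used $O(1)$ times. Lemma 7.3 therefore holds for $G_t$ as well.

#### Step 3: Assigning chunks to units

*Proof of Theorem 7.1.* Let $b=O(L)$ be the bound on the chunk sizes, and choose $\delta$ so that $b=\varepsilon N/(8p)$. An epoch creates $O(p/\varepsilon)$ chunks. Give each unit the same number $n=O(1/\varepsilon)$ of slots, enough for every new chunk to take a slot that has not been used before. Empty slots count as chunks of size zero.

A part consists of $n$ chunks. Its surface is therefore $O(nL^{1-1/d})$, which proves statement 2.

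Whenever the loads of two units differ by more than $4b$, we *rebalance* this pair. We exchange the largest chunk of the heavier unit with the smallest chunk of the lighter one, and repeat until the difference is at most $2b$. Each exchange lowers the difference by a positive amount of at most $2b$, so this process ends. We carry out only the net reassignment, which migrates at most $2nb$ cells. Once no pair needs rebalancing, all loads lie within $4b\le\varepsilon V_t$ of each other. This proves statement 1.

A rebalancing lowers the sum of the squared loads by at least $((4b)^2-(2b)^2)/2=6b^2$. This sum is at most $Nnb$ initially. Each of the $O(N)$ other unit changes of a load raises it by $O(nb)$. So an epoch has $O(Nn/b)$ rebalancings, and they cause $O(Nn^2)$ migrations.

Including the rebuild, an epoch causes $O(N/\varepsilon^2)$ migrations. We charge these to the $\Omega(N)$ steps of the previous epoch, or to $|G_0|$ for the first epoch. This proves statement 3. ∎

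## 8. Conclusion, discussion and outlook

On balanced adaptive grids, a deterministic partitioner with at least two parts cannot be memoryless, $O(1)$-stable and quasi-optimal at once. Any two of these properties can be had. Space-filling curves give up the surface. Theorem 6.1 with $L=V$ gives up stability. Theorem 7.1 uses memory, and obtains stability in the amortised sense with approximately equal parts.

This explains the constant worst-case ratio found in [12]. A better curve can improve the constant, but no memoryless method of comparable stability can make the ratio tend to zero. The exact constants of [12] are not recovered by our argument.

Our results also bear on the concern of [12] that rebalancing is global. If a small imbalance is accepted, the amortised migration need not grow with the number of units. The ingredient that makes this possible is a wall that remembers which positions it has already tried.

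We have counted migrated cells only, and have not analysed running time or parallel implementation. Our parts need not be connected, and the constants are large. Theorem 4.1 applies to a randomised method for each fixed seed, but it does not bound the expected surface on a fixed grid. The main question left open is whether the amortised bound of Theorem 7.1 can be made to hold in every single step.
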